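\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The worst-case price of steepest descent steps\\ in the linear coupling method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2014 Z.~Allen-Zhu and L.~Orecchia described acceleration as a coupling of gradient and mirror steps. In 2017 S.~Guminov, A.~Gasnikov, A.~Anikin and A.~Gornov built a universal version in which the gradient step is replaced by exact steepest descent. We show that this replacement has a worst-case price, and we determine it in two settings, both in dimension proportional to the number of iterations $N$. For convex $L$-smooth objectives with initial distance $R$, the best possible guarantee is $(\frac43+o(1))LR^2/N^2$, against $(1+o(1))LR^2/N^2$ with fixed steps. This holds for deterministic methods which do not cancel long steps, and whose coupling weight is either found by exact search or chosen without the value of the latest line search. Backtracking is not covered. If the gradient is $\nu$-H\"older with a given constant only on a ball of radius $\rho R$ around a solution, where $\rho\ge4$ is arbitrary, fixed steps keep the rate $N^{-(1+3\nu)/2}$. With steepest descent steps whose weight stays away from zero, the worst-case error is at least of order $N^{-(1+\nu)/2}$. This second bound includes the universal method with its backtracking.
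\end{abstract}

\noindent\textbf{Keywords:} Convex optimization; First-order methods; Line search; Lower bounds

\noindent\textbf{AMS Subject Classification:} 90C25, 90C60, 68Q25

\section{Introduction}

The classical analysis of accelerated methods uses the gradient step only through the decrease of the objective which it produces. This is especially visible in the linear coupling framework \cite{AO}. The Universal Linear Coupling Method (ULCM) of \cite{GGAG} takes advantage of it. It replaces the gradient step of Nesterov's Universal Fast Gradient Method (UFGM) \cite{N15} by exact minimization along the negative gradient, and it keeps the optimal order of convergence for every H\"older exponent. The method AGMsDR of \cite{NGGD} adds a second line search, which selects the coupling weight.

For $L$-smooth convex objectives, the error bound after $N$ iterations is $8LR^2/N^2$ in \cite{GGAG} and $2LR^2/N^2$ in \cite{NGGD}. The latter is the best bound known to us for a coupling with steepest descent steps. With fixed steps, the Optimized Gradient Method (OGM) \cite{KF16,KF17} has leading constant $1$, and Drori \cite{D17} proved that no first-order method does better in high dimension. Optimized constants for H\"older classes were recently obtained in \cite{ZG}.

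Earlier results suggest that line search should be able to match fixed steps. On smooth strongly convex functions, steepest descent has exactly the worst-case rate of the best constant step \cite{KGT}. Drori and Taylor \cite{DT} attain the constant $1$ with one line search per iteration, performed along an aggregated direction. The closest negative results we know are those of \cite{KDG}. They show that subspace methods with unsuitable memory fail to adapt to an unknown strong convexity parameter, which is a different obstruction from the one studied here.

The aim of this paper is to find out how far the guarantees of \cite{GGAG} can be improved while the steepest descent step is kept. We first consider the constant in the smooth case. We lower it from $2$ to $4/3$ and prove that $4/3$ is optimal in dimension at least $2N+1$ among the methods which we call regular. These include all couplings with coefficients fixed in advance which give the steepest descent point a positive weight, as well as AGMsDR. They do not include methods with a backtracking loop.

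We then ask whether the global H\"older condition may be replaced by a condition on a large ball around a solution. For UFGM it may. For ULCM, in high dimension, the exponent of the worst-case rate drops from $\frac{1+3\nu}2$ to at most $\frac{1+\nu}2$, however large the ball is. In both results the cause is that an exact line search may travel very far for a very small gain.

The remainder of this section fixes the notation and recalls the methods. \textbf{Section 2} contains the method with constant $4/3$, and \textbf{Section 3} contains the matching lower bound. \textbf{Section 4} deals with the local H\"older condition.

\subsection{Preliminaries}

We consider the problem
\[f(x)\to\min_{x\in\R^n},\]
where $f$ is convex and differentiable and has a minimizer $x^*$. The norm is Euclidean. We write $f^*=f(x^*)$ and $R=\|x_0-x^*\|$, where $x_0$ is the initial point.

\begin{definition}
Let $\nu\in(0,1]$. The gradient of $f$ is $(\nu,M)$-H\"older on a set $U$ if
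\[\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu\quad\forall x,y\in U.\]
The function is $L$-smooth if its gradient is $(1,L)$-H\"older on $\R^n$.
\end{definition}

Every convex $L$-smooth function satisfies \cite[Theorem 2.1.5]{N04}
\begin{equation}\label{coco}
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .
\end{equation}
The converse is the interpolation theorem of \cite{THG}. We need a strict version, which has the same proof.

\begin{lemma}\label{interp}
Let finitely many points $v_i$ and affine functions $l_i$ satisfy
\begin{equation}\label{strict}
l_i(v_i)-l_j(v_i)>\frac1{2L}\|\nabla l_i-\nabla l_j\|^2\quad\text{for all } i\ne j .
\end{equation}
Then there is a convex $L$-smooth $f$ such that, for each $j$, $f\ge l_j$ with equality exactly at $v_j$. In particular, $\nabla f(v_j)=\nabla l_j$.
\end{lemma}

\begin{proof}
Let $f$ be the conjugate of the $\frac1L$-strongly convex function
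\[\Psi(g)=\max_i\Big\{\ip g{v_i}-l_i(v_i)+\frac1{2L}\|g-\nabla l_i\|^2\Big\}.\]
Then $f$ is convex and $L$-smooth. By \eqref{strict}, only the $j$-th term is maximal at $g=\nabla l_j$. Hence $\Psi(\nabla l_j)=-l_j(0)$ and $\partial\Psi(\nabla l_j)=\{v_j\}$. The claim is now the Fenchel--Young inequality together with its equality case.
\end{proof}

\subsection{Linear Coupling with Steepest Descent}

The scheme under study starts from $x_1=z_0=x_0$ and repeats the steps
\begin{equation}\label{LC}
\begin{gathered}
g_k=\nabla f(x_k),\qquad y_k=x_k-h_kg_k,\qquad h_k\in\argmin_{h\ge0}f(x_k-hg_k),\\
x_{k+1}=\tau_kz_k+(1-\tau_k)y_k,\qquad\tau_k\in[0,1].
\end{gathered}
\end{equation}
It returns $y_N$. A particular method is a rule for choosing $z_k$ and $\tau_k$. We call $\tau_k$ \emph{searched} if $x_{k+1}$ minimizes $f$ on the segment $[y_k,z_k]$. In that case
\begin{equation}\label{search}
\ip{g_{k+1}}{x_{k+1}-y_k}\le0,\qquad\ip{g_{k+1}}{x_{k+1}-z_k}\le0 .
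\end{equation}
In the upper bounds we assume that the minima in \eqref{LC} are attained. In our examples they are.

In this notation, ULCM with accuracy $\eps$ uses
\[z_k=z_{k-1}-\alpha_kg_k,\qquad A_k=\sum_{j\le k}\alpha_j=\alpha_k^2L_k,\qquad\tau_{k-1}=\frac{\alpha_k}{A_k},\]
where $L_k$ is the first of the numbers $L_{k-1}/2,\ L_{k-1},\ 2L_{k-1},\dots$ for which
\begin{equation}\label{test}
\frac{\|g_k\|^2}{2L_k}\le f(x_k)-f(y_k)+\frac{\tau_{k-1}\eps}2 .
\end{equation}
UFGM is the same method with $h_k=1/L_k$, see \cite[Section 2.1]{GGAG}.

\section{Optimized Linear Coupling Method}

The gradient at $y_k$ is never computed, but it can be used in the analysis. If it is large, the line search has made extra progress. If it is small, it differs from the next gradient, and then \eqref{coco} gives extra progress in the coupling step. This allows longer mirror steps.

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
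\caption{OLCM($f$, $L$, $x_0$, $N$)}
\Input{$f$ a convex $L$-smooth function; initial point $x_0$; number of iterations $N$.}
$y_0\gets x_0$, $z_0\gets x_0$, $A_0\gets0$\\
\For{$k=1$ to $N$}{
$\alpha_k\gets1+\sqrt{1+\frac32A_{k-1}}$, \ $A_k\gets A_{k-1}+\alpha_k$\\
$\tau_{k-1}\gets\alpha_k/A_k$ (or let $\tau_{k-1}$ be searched)\\
$x_k\gets\tau_{k-1}z_{k-1}+(1-\tau_{k-1})y_{k-1}$\\
$h_k\gets\argmin_{h\ge0}f(x_k-h\nabla f(x_k))$, \ $y_k\gets x_k-h_k\nabla f(x_k)$\\
$z_k\gets z_{k-1}-\frac{\alpha_k}L\nabla f(x_k)$
}
\Return{$y_N$}
\end{algorithm}

\subsection{Comparison with the OGM method}

With $h_k=1/L$ and $\alpha_k^2=2A_k$, the same recursion generates the primary sequence of OGM, for which $f(y_N)-f^*\le LR^2/(N+1)^2$ \cite{KF17}. That proof applies \eqref{coco} directly to the pair $x_{k-1},x_k$. The resulting term $\ip{g_{k-1}}{g_k}$ cancels only when $h_{k-1}=1/L$. We follow the potential function analysis of OGM \cite{PPR}, but pass from $x_{k-1}$ to $x_k$ through $y_{k-1}$.

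\subsection{Convergence Analysis}

\begin{theorem}\label{upper}
If $f$ is convex and $L$-smooth, then for either choice of the weights OLCM outputs $y_N$ with
\[f(y_N)-f^*\le\frac43\,\frac{LR^2}{N^2}.\]
\end{theorem}

\begin{proof}
Denote $p_k=\nabla f(y_k)$ and $\Phi_k=f(y_k)-f^*+\frac1{2L}\|p_k\|^2$. The line search gives $\ip{p_k}{g_k}=0$. Also $\|p_{k-1}\|^2+\|g_k-p_{k-1}\|^2\ge\frac12\|g_k\|^2$. Three applications of \eqref{coco} therefore yield
\begin{align*}
\Phi_k&\le f(x_k)-f^*-\tfrac1{2L}\|g_k\|^2,\\
f(x_k)-f^*&\le\Phi_{k-1}+\ip{g_k}{x_k-y_{k-1}}-\tfrac1{4L}\|g_k\|^2,\\
f(x_k)-f^*&\le\ip{g_k}{x_k-x^*}-\tfrac1{2L}\|g_k\|^2 .
\end{align*}
We add them with the weights $A_k$, $A_{k-1}$, $\alpha_k$. Since $A_k+\frac12A_{k-1}+\alpha_k=\alpha_k^2$,
\begin{align*}
A_k\Phi_k-A_{k-1}\Phi_{k-1}\le{}&A_{k-1}\ip{g_k}{x_k-y_{k-1}}+\alpha_k\ip{g_k}{x_k-z_{k-1}}\\
&+\alpha_k\ip{g_k}{z_{k-1}-x^*}-\frac{\alpha_k^2}{2L}\|g_k\|^2 .
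\end{align*}
The first line on the right vanishes if $\tau_{k-1}=\alpha_k/A_k$, and is non-positive by \eqref{search} if $\tau_{k-1}$ is searched. The second line equals $\frac L2\|z_{k-1}-x^*\|^2-\frac L2\|z_k-x^*\|^2$. Summation gives $A_N\Phi_N\le\frac L2R^2$. Finally,
\[A_k\ge A_{k-1}+\sqrt{\tfrac32A_{k-1}}+\tfrac38=\Big(\sqrt{A_{k-1}}+\sqrt{\tfrac38}\Big)^2,\]
so $A_N\ge\frac38N^2$.
\end{proof}

\section{Lower bound for smooth objectives}

Some restriction on \eqref{LC} is necessary. By taking $\tau_k=1$, or by placing $z_k$ very far away, a method could cancel the line search and reproduce OGM. By the \emph{observations} at iteration $k$ we mean $x_j$, $y_j$, $f(x_j)$, $f(y_j)$ and $g_j$ for $j\le k$.

\begin{definition}\label{regular}
A deterministic method of the form \eqref{LC} is \emph{regular} if the following conditions hold for $1\le k<N$.
\begin{enumerate}
\item The point $z_k$ is an arbitrary function of the observations.
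\item The weight $\tau_k$ is either searched or \emph{prescribed}, that is, given by an arbitrary function of the observations other than $f(y_k)$. Which option is used at iteration $k$ is fixed in advance.
\item For every $C>1$ there are $D,\kappa>0$ such that $\|z_k-x_0\|\le D$ and every prescribed $\tau_k$ is at most $1-\kappa$, as long as the observed values lie in $[-C,C]$ and the observed gradient norms lie in $[1/C,C]$.
\end{enumerate}
The rules and the constants $D,\kappa$ may depend on $N$, $n$ and $L$.
\end{definition}

Any method with fixed weights $\tau_k<1$, in which $z_k-x_0$ is a fixed linear combination of the gradients, is regular. So are both versions of OLCM. The Euclidean AGMsDR \cite[Algorithm 1, option b]{NGGD} is regular too: its weights are searched, and its mirror step sizes are bounded in terms of the ratios $(f(x_j)-f(y_j))/\|g_j\|^2$.

As in the classical lower bounds \cite{NY}, each new gradient will point in a new direction. In addition, every line search will have a huge step size $H$. We may then tilt a supporting hyperplane by $O(1/H)$ and so change its values at the earlier iterates by $O(1)$. This removes the direct constraint between $x_k$ and $x_{k+1}$ on which OGM relies.

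\subsection{Choice of the parameters}

A few constraints between neighbouring iterations survive. The next lemma shows how to meet them for any sequence of weights. In it, $X$ is the rescaled weight, and $B$ is a state which passes from one iteration to the next. The numbers $d$ and $b$ will measure the decrease of the objective and the contribution of the iteration to $R^2$.

\begin{lemma}\label{table}
For $B\in\{\frac56,1\}$ and $X\ge0$ define $\sigma$, $b$ and $B^+$ by
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|ccc}
\text{case}&\text{condition}&\sigma&b&B^+\\\hline
\mathrm I&X\le\frac32&X/3&9B/(9-X)&5/6\\
\mathrm{II}&B=\frac56,\ \frac32<X\le3&1/2&1&5/6\\
\mathrm{III}&\text{otherwise}&1/2&2X/(2X-1)&1
\end{array}
\]
and let $d=X(1-b)+b(1-\sigma+\sigma^2)$. Then $b\le\frac32$, $0\le d\le\frac54$, $b-B=\sigma\mu$ for some $\mu\in[0,1]$, and
\begin{align}
X(b-B)&\ge\sigma^2b,\label{t1}\\
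X(b-B^+)&\le\sigma b,\label{t2}\\
d+\tfrac34b&\le\tfrac32+\tfrac32(B-B^+).\label{t3}
\end{align}
\end{lemma}

\begin{proof}
In case I we have $b\le\frac65$ and $b-B=\sigma b/3$, so \eqref{t1} is an equality. Inequality \eqref{t2} follows from $b-\frac56\le\frac b3$. Next, $d=X(1-B)+b(1-\sigma)$, where the two terms lie in $[0,\frac14]$ and $[0,1]$. Thus
\[d+\tfrac34b=X(1-B)+B\,\frac{63-12X}{36-4X}.\]
For $B=1$ this is at most $\frac74$. For $B=\frac56$ it equals $\frac32-\frac{(2X-3)^2}{24(9-X)}$.

In case II, $\mu=\frac13$ and $d=\frac34$, while \eqref{t1} and \eqref{t2} say that $\frac14\le\frac X6\le\frac12$.

In case III, $X(b-1)=b/2$. This gives \eqref{t1}, \eqref{t2} and $d=b/4$, so $d+\frac34b=b$. If $B=1$, then $X>\frac32$ and $b<\frac32$. If $B=\frac56$, then $X>3$ and $b<\frac65$. In both cases \eqref{t3} holds and $0\le b-B\le\frac12$.
\end{proof}

\subsection{The resisting oracle}

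Fix a regular method in dimension $n\ge2N+1$, and let $\eta=N^{-1/2}$. After a translation and a rescaling of the objectives we may assume that $x_0=0$ and $L=1+\eta$. Choose a unit vector $u_1$ and put
\[\theta_1=\frac\eta{100},\quad B_1=1,\quad\gamma_1=1,\quad r_0=\sqrt{3/\eta},\quad\ell_1(x)=3+\ip{u_1}x .\]
The oracle answers at $x_k$ with the value and the gradient of an affine function $\ell_k$. We append a fictitious last coupling with prescribed $\tau_N=0$ and $z_N=0$. The constants $S$ and $H$ are specified below. For $k=1,\dots,N$ we proceed as follows.

\emph{Step 1.} Report $y_k=x_k-Hg_k$. A prescribed weight $\tau_k$ is now determined. If $\tau_k$ is searched, set $\tau_k=0$ when $B_k=1$, and $\tau_k=2\theta_k$ when $B_k=\frac56$.

\emph{Step 2.} Apply \textsc{Lemma \ref{table}} with $B=B_k$ and $X=X_k=\tau_k/\theta_k$. This gives $\sigma_k,b_k,\mu_k,d_k$ and $B_{k+1}=B^+$. Note that $b_k=1$ if $\tau_k$ is searched. Put
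\[\gamma_{k+1}=\sqrt{b_k}\,\theta_k,\quad\pi_k=\tfrac12(1-\sigma_k)^2\gamma_{k+1}^2,\quad F_k=\theta_k-\pi_k,\quad\theta_{k+1}=\theta_k-d_k\theta_k^2 .\]
Report $f(y_k)=F_k$. This determines $z_k$ and $x_{k+1}$.

\emph{Step 3.} Choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and $z_1,\dots,z_k$. Let $w$ denote a unit vector orthogonal to all the $u_j$ and $z_j$. No answer will depend on $w$, so it can be chosen at the end. Define affine functions $\hat\ell_k$ and $\Delta_k$ with gradients
\begin{align*}
p_k=\nabla\hat\ell_k&=(1-\sigma_k)\gamma_{k+1}u_{k+1}+\sigma_k\frac{b_k\theta_k}{r_0}w+t_k,\\
\nabla\Delta_k&=\gamma_{k+1}u_{k+1}-\frac{b_k\theta_k}{r_0}w+t_k'.
\end{align*}
Their constant terms and the \emph{tilts} $t_k,t_k'\in\lin\{u_1,\dots,u_k\}$ are determined by
\begin{align*}
&\hat\ell_k(x_k)=\hat\ell_k(y_k)=F_k,&&\hat\ell_k(z_k)=F_k-(1-B_k)\theta_k,&&\hat\ell_k(y_j)=-S\ \ (j\le k-2),\\
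&\Delta_k(y_k)=-\tfrac12\sigma_k\gamma_{k+1}^2,&&\Delta_k(z_k)=\Delta_k(y_k)+\mu_k\theta_k,&&\Delta_k(y_j)=-S\ \ (j\le k-1).
\end{align*}
Finally, set $\ell_{k+1}=\hat\ell_k+\sigma_k\Delta_k$.

The terms with $w$ cancel in $\ell_{k+1}$, so $g_{k+1}=\gamma_{k+1}u_{k+1}+t_k+\sigma_kt_k'$. The prescribed values give
\begin{equation}\label{slope}
\ell_{k+1}(y_k)=F_k-\tfrac12\sigma_k^2\gamma_{k+1}^2,\qquad\ell_{k+1}(z_k)=\ell_{k+1}(y_k)+(b_k-1)\theta_k .
\end{equation}
By the definition of $d_k$, it follows that
\begin{equation}\label{value}
\ell_{k+1}(x_{k+1})=\theta_{k+1}+\tfrac12\gamma_{k+1}^2 .
\end{equation}
The numbers $\theta_k$ are positive and non-increasing, and
\begin{equation}\label{theta}
\frac1{\theta_{k+1}}=\frac1{\theta_k}+\frac{d_k}{1-d_k\theta_k}\le\frac1{\theta_k}+(1+\eta)d_k .
\end{equation}
Hence $\theta_k$, $\gamma_k$ and $\pi_k$ have positive lower bounds which depend only on $N$. All reported values lie in $[0,3]$, and $\|g_k\|\ge\gamma_k$. Take $C\ge3$ such that $1/C$ is a lower bound for the $\gamma_k$. Let $D$ and $\kappa\le\frac12$ be given by \textsc{Definition \ref{regular}}, and put $S=3/\kappa$.

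From now on, $c>0$, the constants in $O(\cdot)$, and the meaning of ``large $H$'' depend only on $N$, $D$ and $\kappa$.

\begin{lemma}\label{tilt}
For large $H$ the construction is well-defined, all the tilts are $O(1/H)$, all the iterates are $O(H)$, and
\begin{equation}\label{far}
\ip{u_j}{y_k}\le-cH,\qquad\ip{u_j}{x_{k+1}}\le-cH\qquad(j\le k).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. Suppose that $g_j=\gamma_ju_j+O(1/H)$ for $j\le k$. Then $\|g_j\|\le C$, so $\|z_j\|\le D$ and $1-\tau_j\ge\kappa$ for $j\le k$. Unrolling the recursion gives
\[y_k=-H\sum_{j=1}^k\gamma_j\prod_{i=j}^{k-1}(1-\tau_i)\,u_j+O(1),\qquad x_{k+1}=(1-\tau_k)y_k+O(1),\]
which proves \eqref{far} and the bound on the iterates.

The vectors $u_{k+1}$ and $w$ are orthogonal to all the points used in Step 3. Subtracting the condition at $z_k$ from the others leaves $k$ linear equations for $t'_k$ with bounded right-hand sides. Their coefficient vectors are $y_j-z_k$, $j\le k$. In the basis $u_1,\dots,u_k$ they form a matrix $H(T+O(1/H))$, where $T$ is bounded and triangular with diagonal bounded away from zero. So $t'_k$ exists and is $O(1/H)$.

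For $k\ge2$ the same argument applies to $t_k$, with $x_k$ in place of $y_{k-1}$. For $k=1$ we have $B_1=1$, and $t_1=0$ satisfies all the conditions.
\end{proof}

We now place the minimizer at
\[x^*=-r_0w-4u_1-\sum_{k=1}^N\sqrt{b_k}\,(1+\theta_k)\,u_{k+1}.\]
If $\tau_k=0$, then $\sigma_k=0$, and the pairs $(y_k,\hat\ell_k)$ and $(x_{k+1},\ell_{k+1})$ coincide. We count such a pair once.

\begin{lemma}\label{check}
For large $H$, the pairs $(x^*,0)$, $(x_k,\ell_k)$ for $k\le N+1$, and $(y_k,\hat\ell_k)$ for $k\le N$ satisfy \eqref{strict} with $L=1+\eta$.
\end{lemma}

\begin{proof}
Let $\omega_k=\sigma_kb_k\theta_k/r_0\ge0$. Since $b_k/r_0^2\le\eta/2$ and $\sigma_k\le\frac12$,
\begin{equation}\label{norms}
\tfrac12\omega_k^2\le\tfrac\eta2\pi_k,\qquad\tfrac12\|p_k\|^2\le\big(1+\tfrac\eta2\big)\pi_k+O(1/H),\qquad\|\nabla\Delta_k\|^2<L\gamma_{k+1}^2 .
\end{equation}
The vectors $p_k$, $g_{k+1}$ and $\nabla\Delta_k$ have norms below $\frac1{10}$. Each of the functions $\hat\ell_k$, $\ell_{k+1}$, $\Delta_k$ takes the same value at $0,z_1,\dots,z_k$ up to $O(1/H)$, and these values are below $1$. Moreover, $\hat\ell_k(z_k)$ and $\ell_{k+1}(z_k)$ are at most $b_k\theta_k$.

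We order the iterates as $x_1,y_1,x_2,y_2,\dots$ and go through all the cases.

\emph{1. The zero function at the iterates.} We need each value to exceed half the squared norm of its gradient. This is clear at $x_1$. It follows from \eqref{value} at $x_{k+1}$, and from \eqref{norms} and $\pi_k\le\theta_k^2\le\theta_k/100$ at $y_k$.

\emph{2. All functions at $x^*$.} We have $\ell_1(x^*)=-1$. Since $\gamma_{k+1}\ip{u_{k+1}}{x^*}=-b_k\theta_k-\gamma_{k+1}^2$ and $\omega_k\ip w{x^*}=-\sigma_kb_k\theta_k$,
\[\ell_{k+1}(x^*)\le-\gamma_{k+1}^2+O(1/H),\qquad\hat\ell_k(x^*)\le-(1-\sigma_k)\gamma_{k+1}^2+O(1/H).\]
As $(1-\sigma_k)\gamma_{k+1}^2\ge2\pi_k$, these bounds imply \eqref{strict}.

\emph{3. The functions $\hat\ell_k$, $\ell_{k+1}$ at $x_1$.} The left side of \eqref{strict} exceeds $2$, and the right side is below $1$.

\emph{4. Later points.} By \eqref{far}, $\ell_1$ is at most $-cH+O(1)$ from $y_1$ onwards. The same holds for $\hat\ell_k$ and $\ell_{k+1}$ from $y_{k+1}$ onwards, since the tilts contribute only $O(1)$.

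\emph{5. The pair $y_k$, $x_{k+1}$, when $\tau_k>0$.} By \eqref{slope} and \eqref{t1},
\begin{align*}
\hat\ell_k(y_k)-\ell_{k+1}(y_k)&=\tfrac12\sigma_k^2\gamma_{k+1}^2,\\
\ell_{k+1}(x_{k+1})-\hat\ell_k(x_{k+1})&=X_k(b_k-B_k)\theta_k^2-\tfrac12\sigma_k^2\gamma_{k+1}^2\ge\tfrac12\sigma_k^2\gamma_{k+1}^2 .
\end{align*}
The gradients differ by $\sigma_k\nabla\Delta_k$ with $\sigma_k>0$. So both inequalities follow from \eqref{norms}, however small $\sigma_k$ is.

\emph{6. The function $\hat\ell_k$ at the points from $y_1$ to $x_k$, for $k\ge2$.} At $y_j$ and $x_{j+1}$ with $j\le k-2$ its value is at most $1-\kappa S=-2$, which is enough. At $x_k$, by \eqref{value} and \eqref{norms},
\[\ell_k(x_k)-\hat\ell_k(x_k)=\tfrac12\gamma_k^2+\pi_k,\qquad\tfrac12\|g_k-p_k\|^2\le\big(1+\tfrac\eta2\big)\big(\tfrac12\gamma_k^2+\pi_k\big)+O(1/H),\]
which is also enough.

It remains to consider $y_{k-1}$. Write $\tau,\theta,X,\sigma,b,d$ for the quantities with index $k-1$. Since $x_k=\tau z_{k-1}+(1-\tau)y_{k-1}$ and $\theta_k\le\theta$,
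\[\hat\ell_k(y_{k-1})\le F_k+\frac{X(1-B_k)\theta^2}{1-\tau}+O(1/H).\]
On the other hand, \eqref{t2} gives
\[F_{k-1}-F_k-\pi_{k-1}-\pi_k=d\theta^2-2\pi_{k-1}=\big(X(1-b)+\sigma b\big)\theta^2\ge X(1-B_k)\theta^2 .\]
Therefore
\[F_{k-1}-\hat\ell_k(y_{k-1})\ge\pi_{k-1}+\pi_k-\frac\tau{1-\tau}X(1-B_k)\theta^2-O(1/H).\]
The term containing $\tau$ vanishes if $B_k=1$. Otherwise $X\le3$ and $\tau\le3\theta$, so it is at most $2\theta^3\le20\theta\pi_{k-1}\le\frac\eta5\pi_{k-1}$. Next, $(\omega_{k-1}-\omega_k)^2\le\omega_{k-1}^2+\omega_k^2$ and \eqref{norms} imply
\[\tfrac12\|p_{k-1}-p_k\|^2\le\big(1+\tfrac\eta2\big)(\pi_{k-1}+\pi_k)+O(1/H).\]
Now \eqref{strict} follows from $(1-\frac\eta5)(1+\eta)>1+\frac\eta2$.

\emph{7. The function $\ell_{k+1}$ at the points from $y_1$ to $x_k$, for $k\ge2$.} At these points $\Delta_k\le1-\kappa S=-2$. Passing from $\hat\ell_k$ to $\ell_{k+1}$ thus increases the left side of \eqref{strict} by at least $2\sigma_k$, and the right side by at most $\sigma_k$. So the claim follows from case 6.
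\end{proof}

\subsection{Complexity Analysis}

We can now show that the constant in \textsc{Theorem \ref{upper}} is optimal.

\begin{theorem}\label{lower}
Let $L>0$, $N\ge1$ and $n\ge2N+1$. For every regular method there is a convex $L$-smooth function on $\R^n$ with a unique minimizer $x^*\ne x_0$ such that every line search of the method has a unique solution and
\[f(y_N)-f^*\ge\frac43\Big(1-\frac{160}{\sqrt N}\Big)\frac{L\|x_0-x^*\|^2}{N^2}.\]
\end{theorem}

\begin{proof}
Take the function $f$ given by \textsc{Lemmas \ref{interp}} and \textsc{\ref{check}}. It has $f^*=0$, attained only at $x^*$. The minorant $\hat\ell_k$ is constant on the line through $x_k$ and $y_k$, and it touches $f$ only at $y_k$. So $y_k$ is the unique result of the steepest descent step. If $\tau_k$ is searched, then $b_k=1$ and $\ell_{k+1}$ is constant on $[y_k,z_k]$ by \eqref{slope}. So $x_{k+1}$ is the unique result of that search. By induction, the method applied to $f$ produces exactly the points we constructed.

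Since $\tau_N=0$, equation \eqref{value} gives $f(y_N)\ge\theta_{N+1}$. By \eqref{theta} and the definition of $x^*$,
\[\frac1{f(y_N)}\le\frac{100}\eta+(1+\eta)\sum_{k=1}^Nd_k,\qquad R^2\le\frac{19}\eta+(1+\eta)\sum_{k=1}^Nb_k .\]
Telescoping \eqref{t3} gives $\sum_k(d_k+\frac34b_k)\le\frac32N+\frac14$. By the inequality of arithmetic and geometric means,
\[\sqrt{\frac{3R^2}{f(y_N)}}\le\frac1{f(y_N)}+\frac34R^2\le\frac32N(1+78\eta).\]
As $L=1+\eta$, we conclude that
\[f(y_N)\ge\frac43\,\frac{LR^2}{N^2(1+\eta)(1+78\eta)^2}\ge\frac43(1-160\eta)\frac{LR^2}{N^2}.\qedhere\]
\end{proof}

\section{Local H\"older condition}

H\"older constants are often available only on bounded sets. In this section we assume only that the gradient is $(\nu,M)$-H\"older on the ball of radius $\rho R$ centred at $x^*$. The price of the line search then appears in the exponent.

\subsection{The hard function}

We use a smoothed maximum of coordinates, as in \cite{NY,GN}, with one additional variable $s$. This variable controls the amount of smoothing. A very small slope in $s$ leads every steepest descent step to the region where almost no smoothing is left.

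Let $m=N+1$, $q=1+1/\nu$, $0<\delta<\frac1{2m}$ and $W\ge2H>0$. Write $x=(s,\xi)\in\R\times\R^m$, with basis $e_0,e_1,\dots,e_m$, and put
\[\lambda(s)=\delta+(1-\delta)\Big(1+\frac sH\Big)_+^2,\qquad\varphi(s)=4m\delta\Big(1+\frac sW\Big)_+^2 .\]
With $K=\{a\in\R^m:\ a\ge0,\ \|a\|_1\le1\}$, define
\begin{equation}\label{G}
G(s,\xi)=\max_{a\in K}\Big\{\sum_{j=1}^ma_j\Big(\xi_j-\frac1q-j\delta+\varphi(s)\Big)+\frac{\lambda(s)}q\big(\|a\|_1-\|a\|^q\big)\Big\}.
\end{equation}

\begin{lemma}\label{Gsmooth}
The function $G$ is convex and differentiable, and its partial derivatives are non-negative. Its minimum is $0$ and is attained at the point with $s=0$, $\xi=-4m\delta(1,\dots,1)$. On any fixed ball its gradient is $\nu$-H\"older with constant $2^{1-\nu}+O(1/H)$ as $H\to\infty$, uniformly in $W\ge2H$.
\end{lemma}

\begin{proof}
On $K$ we have $\|a\|^q\le\|a\|_1$, so $G$ is a maximum of convex functions. The maximizer $a=a(x)$ is unique because $\lambda>0$. By Danskin's theorem,
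\begin{equation}\label{Ggrad}
\nabla_\xi G=a\ge0,\qquad\partial_sG=\varphi'(s)\|a\|_1+\frac{\lambda'(s)}q\big(\|a\|_1-\|a\|^q\big)\ge0 .
\end{equation}
The choice $a=0$ shows that $G\ge0$. At the stated point the expression in \eqref{G} equals $-\sum_jj\delta a_j-\|a\|^q/q\le0$.

Let $P(v)$ maximize $\ip av-\|a\|^q/q$ over $K$. For $a=P(v)$ and $a'=P(v')$, the optimality conditions and the standard monotonicity inequality for $q\ge2$ give
\[\ip{v-v'}{a-a'}\ge\ip{\|a\|^{q-2}a-\|a'\|^{q-2}a'}{a-a'}\ge2^{2-q}\|a-a'\|^q .\]
Hence $\|P(v)-P(v')\|\le2^{1-\nu}\|v-v'\|^\nu$. Now $a(x)=P(v(x))$, where
\[v_j(x)=\frac1q+\frac{\xi_j-1/q-j\delta+\varphi(s)}{\lambda(s)} .\]
On a fixed ball $\lambda=1+O(1/H)$, while $\lambda'$, $\varphi'$ and their Lipschitz constants are $O(1/H)$. So $v(\cdot)$ has Lipschitz constant $1+O(1/H)$ there. By \eqref{Ggrad}, the H\"older constants of $\nabla_\xi G$ and $\partial_sG$ are at most $2^{1-\nu}+O(1/H)$ and $O(1/H)$ respectively.
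\end{proof}

Let $x_0$ be the point with $s=0$ and $\xi=(2,1,\dots,1)$. Denote $V_k=\lin\{e_0,\dots,e_k\}$. The choice $a=e_m$ in \eqref{G} shows that
\begin{equation}\label{level}
G(x)\ge\frac1{1+\nu}-m\delta+\varphi(s)>0\qquad\text{for }x\in x_0+V_N .
\end{equation}

\begin{lemma}\label{chain}
The following statements hold.
\begin{enumerate}
\item $\nabla G(x_0)\in V_1$. If $x\in x_0+V_k$, $1\le k<m$ and $s\le-H$, then $\nabla G(x)\in V_{k+1}$.
\item If the ray $\{x-h\nabla G(x):h\ge0\}$ lies in $x_0+V_N$, then $G$ attains its minimum on it, and every minimizer has $s\le-W$.
\item Let $y_1$ be a result of steepest descent from $x_0$. Every $x\in x_0+V_N$ with $G(x)\le G(y_1)$ has $s\le-H$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $s\le-H$, then $\lambda(s)=\delta$. Suppose that $a_j>0$ for some $j>k+1$. Moving mass from $a_j$ to $a_{k+1}$ changes the expression in \eqref{G} at the rate
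\[(j-k-1)\delta-\delta\|a\|^{q-2}(a_{k+1}-a_j)>0,\]
which contradicts optimality. At $x_0$ we move mass from $a_j$, $j>1$, to $a_1$. The rate is $1+(j-1)\delta-\|a\|^{q-2}(a_1-a_j)>0$.

2. Along the ray each coordinate is constant or tends to $-\infty$. Eventually $\lambda$ and $\varphi$ are constant, and the decreasing coordinates $\xi_j$ have $a_j=0$. So $G$ is non-increasing and eventually constant, and the minimum is attained.

By \eqref{level} we have $a\ne0$ on the ray, so $\partial_sG>0$ wherever $s>-W$. If a minimizer $y$ had $s>-W$, then so would $x$. This would give $\ip{\nabla G(y)}{\nabla G(x)}\ge\partial_sG(y)\,\partial_sG(x)>0$, and $G$ would decrease beyond $y$.

3. Along the first ray both $s$ and $\xi_1$ tend to $-\infty$. Hence
\[G(y_1)\le\max\Big\{0,\ 1-\frac1q-2\delta+\frac\delta q\Big\}<\frac1{1+\nu}.\]
If $s\ge-H$, then $\varphi(s)\ge m\delta$, and \eqref{level} gives $G(x)\ge\frac1{1+\nu}$.
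\end{proof}

\begin{theorem}\label{local}
Let $\nu\in(0,1]$, $M,R>0$, $\rho\ge1$, $\kappa\in(0,1]$ and $N\ge1$. There are a convex differentiable $f$ on $\R^{N+2}$, a minimizer $x^*$ and a point $x_0$ with $\|x_0-x^*\|=R$ such that $\nabla f$ is $(\nu,M)$-H\"older on the ball of radius $\rho R$ around $x^*$, and the following holds.

Let $x_1=x_0$ and $g_k=\nabla f(x_k)$, and let $y_k$ be any result of steepest descent from $x_k$. Suppose that for each $k<N$ at least one of the following conditions is met:
\begin{enumerate}
\item[(A)] $x_{k+1}=\tau_kz_k+(1-\tau_k)y_k$, where $0\le\tau_k\le1-\kappa$ and $x_0-z_k$ is a non-negative combination of $g_1,\dots,g_k$;
\item[(B)] $x_{k+1}\in x_0+\lin\{g_1,\dots,g_k\}$ and $f(x_{k+1})\le f(y_1)$.
\end{enumerate}
Then every $x\in x_0+\lin\{g_1,\dots,g_N\}$, and in particular $y_N$, satisfies
\[f(x)-f^*\ge\frac{2^{\nu-1}}{1+\nu}\,\frac{MR^{1+\nu}}{(N+5)^{(1+\nu)/2}} .\]
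\end{theorem}

\begin{proof}
First consider $G$ with $W=2H/\kappa$. We show by induction that $x_k\in x_0+V_k$ and $g_k\in V_k$ for $k\le N$. For $k=1$ this is part 1 of \textsc{Lemma \ref{chain}}.

Suppose that it holds up to some $k<N$. Then $x_{k+1}\in x_0+V_k$. Under (A), the $s$-coordinate of $z_k$ is non-positive by \eqref{Ggrad}, and that of $y_k$ is at most $-W$ by part 2 of the lemma. So $x_{k+1}$ has $s\le-\kappa W\le-H$. Under (B), part 3 gives the same conclusion. By part 1, $g_{k+1}\in V_{k+1}$.

By \eqref{level}, the error on $x_0+\lin\{g_1,\dots,g_N\}$ is at least $\frac1{1+\nu}-m\delta$. Let $R_0$ be the distance from $x_0$ to the minimizer in \textsc{Lemma \ref{Gsmooth}}. Let $M_0$ be the H\"older constant of $\nabla G$ on the ball of radius $\rho R_0$ around that minimizer. Put
\[f(x)=\frac M{M_0}\Big(\frac R{R_0}\Big)^{1+\nu}G\Big(\frac{R_0}Rx\Big)\]
and rescale $x_0$ accordingly. Conditions (A) and (B) are invariant under this change. As $\delta\to0$ we have $R_0^2\to N+4$, and for fixed $\delta$ we have $M_0\le2^{1-\nu}+O(1/H)$. Taking $\delta$ small and then $H$ large proves the bound.
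\end{proof}

ULCM satisfies (A) with $\kappa=\frac14$, for every $\eps>0$ and $L_0>0$. Indeed, rejected trial points do not enter its iterates, and for $k\ge1$
\[\frac{1-\tau_k}{\tau_k^2}=A_kL_{k+1}\ge\frac{A_kL_k}2=\frac1{2\tau_{k-1}^2}\ge\frac12,\]
so $\tau_k<\frac34$. Condition (B) covers every monotone method which stays in the span of its gradients and starts with a steepest descent step. Examples are AGMsDR, SESOP \cite{NZ}, the conjugate gradient methods with exact line search, and the greedy method of \cite{DT}, which minimizes over the whole span.

Within the class described by (A) and (B), the bound is asymptotically sharp up to the factor $2^{1-\nu}$. In particular, the optimal guarantee for $\nu=1$ is $(\frac12+o(1))MR^2/N$. This follows from Nesterov's argument for normalized subgradient steps \cite[Section 3.2]{N04}.

\begin{theorem}\label{localupper}
Let $f$ be convex, and let $\nabla f$ be $(\nu,M)$-H\"older on the ball of radius $R$ around $x^*$. Run \eqref{LC} with searched weights and $z_k=z_{k-1}-\frac R{\sqrt N}\frac{g_k}{\|g_k\|}$, stopping at a minimizer if $g_k=0$. This method satisfies (B), and
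\[f(y_N)-f^*\le\frac1{1+\nu}\,\frac{MR^{1+\nu}}{N^{(1+\nu)/2}} .\]
\end{theorem}

\begin{proof}
The values at $x_1,y_1,x_2,\dots$ do not increase, which gives (B). Let $\bar g_k=g_k/\|g_k\|$. Telescoping $\|z_k-x^*\|^2$ yields $\sum_{k=1}^N\ip{\bar g_k}{z_{k-1}-x^*}\le R\sqrt N$. By \eqref{search}, the non-negative number $r=\ip{\bar g_k}{x_k-x^*}$ is at most $R/\sqrt N$ for some $k$. Since $\ip{g_k}{x^*+r\bar g_k-x_k}=0$, convexity and the H\"older condition give
\[f(y_N)\le f(x_k)\le f(x^*+r\bar g_k)\le f^*+\frac{Mr^{1+\nu}}{1+\nu}.\qedhere\]
\end{proof}

\subsection{Comparison with the UFGM method}

We now check that the fixed-step method needs the H\"older condition only on the ball of radius $4R$. Let $\eps\le MR^{1+\nu}$ and $\beta=\frac{1-\nu}{1+\nu}$. Denote $\bar L(t)=(\beta M/t)^\beta M$, with $0^0=1$, and let $L_0\le\bar L(\eps)$. Convexity and the test \eqref{test} alone give \cite[Lemma 2.3]{GGAG}
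\[A_k(f(y_k)-f^*)+\tfrac12\|z_k-x^*\|^2\le\tfrac12R^2+\tfrac12A_k\eps .\]
Once $A_k\ge R^2/\eps$, the problem is solved to accuracy $\eps$. Until then $\|z_k-x^*\|\le\sqrt2R$. For UFGM we have $y_k=\tau_{k-1}z_k+(1-\tau_{k-1})y_{k-1}$, so $y_k$ and all the trial points $x_{k+1}$ lie in the same ball.

The analysis of \cite{N15,GGAG} uses the H\"older condition only to show that \eqref{test} holds when $L_k\ge\bar L(\tau_{k-1}\eps)$, and only on the segment $[x_k,y_k]$. For such $L_k$ we have $L_k\ge\beta^\beta MR^{\nu-1}\ge\frac23MR^{\nu-1}$. So the segment has length at most $\frac32\sqrt2R$ and stays within $4R$ of $x^*$. The usual bound therefore remains valid.

Consequently, for every $\rho\ge4$ and in sufficiently high dimension, the worst-case numbers of iterations needed to reach accuracy $\eps$ are
\[O\bigg(\Big[\frac{MR^{1+\nu}}\eps\Big]^{\frac2{1+3\nu}}\bigg)\ \text{ for UFGM},\qquad\Omega\bigg(\Big[\frac{MR^{1+\nu}}\eps\Big]^{\frac2{1+\nu}}\bigg)\ \text{ for ULCM}.\]
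The two methods differ only in the choice of $h_k$.

\section*{Conclusions}

For smooth convex objectives in high dimension, the constant of linear coupling with steepest descent steps can be lowered to $4/3$, and no regular method lowers it further. Such methods need asymptotically at least $2/\sqrt3$ times as many iterations as OGM to give the same guarantee. Under a H\"older condition on a ball around the solution, ULCM loses the accelerated rate for every $\nu\in(0,1]$, while UFGM keeps it.

These are worst-case statements. The examples depend on $N$ and rely on very long steps, so they are consistent with the good practical performance reported in \cite{GGAG}. We have not determined the optimal constant for weights which depend on $f(y_k)$, as in backtracking, or for global H\"older classes with $\nu<1$.

\end{document}
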